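\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{\bf Learning from strongly mixing observations: Reduction to independent samples and the optimal effective sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}:
Risk bounds for learning from dependent data are often stated through an effective number of observations.
We take this notion literally, and ask how many independent observations can be simulated, in total variation, from $n$ strongly mixing ones whose dependence structure is unknown.
Such a simulation transfers guarantees for every learning algorithm and every bounded loss at once.
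We consider Gaussian regression and logistic classification with uniform design on $[0,1]^d$, H\"older smoothness $s>d/2$, and mixing coefficients of order $k^{-r}$, $r>1$. The answer is $n^{\rho+o(1)}$, where
\[ \rho=\min\Big\{\frac{r(2s+d)}{r(2s+d)+d},\ \frac{2s(2r+1)}{2s(r+2)+d(r+1)}\Big\}. \]
The same holds for Laplace errors when $s>d$.
This exceeds by a power of $n$ what subsampling and coupling give under the stronger assumption of absolute regularity.
The simulation is explicit. It rests on a randomization that turns a strongly mixing sum into a Gaussian vector, with an error bound free of the dimension.
Under subexponential mixing of order $\gamma$, the effective number has exact order $n/(\log n)^{1/\gamma}$, on H\"older and on composition classes.

\section{Introduction}
Most of the theory of deep neural network (DNN) estimators concerns independent and identically distributed (i.i.d.) data. It is carried over to dependent data one estimator at a time.
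When the strong mixing coefficients decrease like $\exp(-\bar ck^\gamma)$, Kengne and Wade \cite{KW} give excess risk bounds for a sparse-penalized DNN in which $n$ is replaced by $n^{(\alpha)}\asymp n^{\gamma/(\gamma+1)}$, with only a logarithmic loss if $\gamma\ge1$.
The quantity $n^{(\alpha)}$ is the effective number of observations of \cite{MM}.
It comes from a Bernstein inequality, and does not measure what the sample is worth to an arbitrary algorithm.

Consider a trajectory $D_n=(Z_1,\dots,Z_n)$, $Z_t=(X_t,Y_t)$, of a stationary process whose marginal law $P_h$ is indexed by a target function $h\in\mathcal H$.
Nothing is assumed about the dependence, except a bound $\alpha(k)\le\bar\alpha_k$ on the strong mixing coefficients.
In particular, the errors need not be martingale differences. Set
\begin{equation}\label{def}
\Delta(n,m)=\inf_{\mathsf K}\ \sup_{h\in\mathcal H}\ \sup_{(Z_t)}\ \TV\big(\mathrm{law\ of\ }\mathsf K(D_n),\,P_h^{\otimes m}\big),
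\qquad n^{\rm eff}=\sup\{m:\Delta(n,m)\le 1/4\}.
\end{equation}
The infimum is over randomized maps (Markov kernels). The inner supremum is over all stationary processes with marginal $P_h$ that obey the mixing bound.
Thus $\Delta$ is a Le Cam deficiency in which the whole dependence structure is a nuisance parameter.
If $\Delta(n,m)\to0$, then any guarantee in probability for $m$ i.i.d. observations is available from $D_n$, whether it concerns a trained network, a test or a confidence band.

The classical way to extract independent observations is to keep one in every $k$.
Under absolute regularity, the coupling of \cite{Ber}, see also \cite{Yu}, has error at most $m\beta(k)$. If $\beta(k)\asymp k^{-r}$, this allows $m=o(n^{r/(r+1)})$.
Under strong mixing one must also discretize \cite{Br}, which costs a further power of $n$.
Recent works bound particular empirical processes or estimators: see \cite{DM} for $\beta$- and $\rho$-mixing, \cite{LT} for median-of-means under strong mixing, and \cite{KKM} for networks trained by gradient descent under exponential $\beta$-mixing.
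Asymptotic equivalence is known for multivariate regression \cite{Re}, and for specified dependent models such as autoregression \cite{GN}, diffusions \cite{DR} and fractional noise \cite{SH14}. Those proofs use the likelihood, which is not available in (\ref{def}).
For i.i.d. input, the analogue of (\ref{def}) is the sample amplification problem of \cite{AG}.

The contributions of this paper are the following.
\begin{enumerate}
\item \textbf{Gaussian randomization.} We give an explicit randomization of a sum of dependent vectors whose output is close to a Gaussian vector with the same mean and \emph{known} covariance. Only first conditional moments enter the error, so that strong mixing suffices (Theorem \ref{gauss}).
\item \textbf{The effective number under polynomial mixing.} This is the main result. For $r>1$ and $s>d/2$, we prove that $n^{\rm eff}=n^{\rho+o(1)}$, where
\begin{equation}\label{rho}
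\rho=\rho_1\wedge\rho_2,\qquad \rho_1=\frac{r(2s+d)}{r(2s+d)+d},\qquad \rho_2=\frac{2s(2r+1)}{2s(r+2)+d(r+1)}.
\end{equation}
\begin{itemize}
\item \textbf{Simulation.} A polynomial-time procedure reaches this exponent (Theorem \ref{poly}). One always has $\rho>r/(r+1)$.
\item \textbf{Optimality.} No procedure does better, even under absolute regularity (Theorems \ref{low1} and \ref{low2}). Both branches of (\ref{rho}) occur.
\end{itemize}
\item \textbf{The effective number under subexponential mixing.} Under the mixing condition of \cite{KW}, $n^{\rm eff}\asymp n/(\log n)^{1/\gamma}$. Here the simulation is the classical one, and we show that its order cannot be improved.
\end{enumerate}
The design is known throughout. Unknown designs, which include those of autoregressions, are not treated. Neither is polynomial mixing with $r\le1$ or $s\le d/2$.

Section \ref{s2} contains the notations and assumptions, and Section \ref{s3} the Gaussian randomization.
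The simulation results are in Section \ref{s4}, their optimality in Section \ref{s5}, and the proofs in Section \ref{s6}.

\section{Notations and assumptions}\label{s2}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We set $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and $[x]_c=(x\wedge c)\vee(-c)$.
\item $u\lesssim v$ means $u\le Cv$, and $u\lessapprox v$ means $u\le C(\log n)^Cv$. Constants do not depend on $n$, on $h$ or on the process. All estimates are meant for $n$ large enough.
\item $\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,E'\in\mathcal B}|P(E\cap E')-P(E)P(E')|$, and $\alpha(k)$ is this coefficient between $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$. The coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between their joint law and the product of their laws.
\item $\mathcal C^s(A)$ is the set of functions on $[0,1]^d$ whose derivatives of order less than $s$ are bounded by $A$, those of order $\lceil s\rceil-1$ being H\"older with exponent $s+1-\lceil s\rceil$ and constant $A$.
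\item $\mathcal G$ is a composition class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ of \cite{SH20}, with $A$ large enough. Its elements are the functions $g_q\circ\dots\circ g_0$, where each component of $g_i$ is $\beta_i$-H\"older and depends on at most $t_i$ variables. It is contained in a H\"older ball of positive order.
\end{itemize}
The following assumptions are used.
\begin{itemize}
\item[\textbf{(A0)}:] Under $P_h$, the input $X$ is uniform on $[0,1]^d$, and $Y$ has conditional law $\nu_{h(X)}$.
\item[\textbf{(A1)}:] $\nu_u$ is one of the following: $N(u,1)$ (Gaussian model); the law with density $\frac12e^{-|y-u|}$ (Laplace model); the law on $\{-1,1\}$ with $\nu_u(\{1\})=1/(1+e^{-u})$ (logistic model).
\item[\textbf{(A2)}:] $\bar\alpha_k=\bar\alpha\exp(-\bar ck^\gamma)$, with $\bar\alpha,\bar c,\gamma>0$.
\item[\textbf{(A3)}:] $\bar\alpha_k=\bar\alpha k^{-r}$, with $\bar\alpha>0$ and $r>1$.
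\end{itemize}
Assumptions \textbf{(A0)} and \textbf{(A1)} hold throughout. Note that $\Delta(n,m)$ is non-decreasing in $m$.

\section{Gaussian randomization in a general framework}\label{s3}
Let $\F_0\subset\dots\subset\F_B$ be $\sigma$-fields. Let $\widehat\vartheta\in\R^p$ be $\F_0$-measurable, let $x_b\in\R^p$ be $\F_b$-measurable, and set $\Sigma_b=\sum_{i\le b}x_ix_i^T$.
Fix $\tau\ge1$. Draw $G\sim N(0,I_p)$, and draw weights $w_1,\dots,w_B$ with density $w\mapsto1+[w/\tau]_1$ with respect to $N(0,\tau)$. These draws are independent of each other and of $\F_B$. Define
\begin{equation}\label{O}
O=\widehat\vartheta+\sum_{b=1}^Bw_bx_b+(I_p-\tau\Sigma_B)^{1/2}G .
\end{equation}

\begin{thm}\label{gauss}
Assume that $\tau\|\Sigma_B\|\le1/2$ almost surely. For $\vartheta\in\R^p$, set $\mu=(\vartheta-\widehat\vartheta)/B$ and
\[ \Upsilon=\sum_{b=1}^B\Big(\big\|\E[x_b|\F_{b-1}]-\mu\big\|+\|\mu\|^2\Big). \]
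Then, for all $\epsilon>0$,
\[ \TV\big(\mathrm{law\ of\ }O,\,N(\vartheta,I_p)\big)\le\epsilon+P(\Upsilon>\epsilon)+Be^{-\tau/2}. \]
\end{thm}

The bound involves neither the dimension, nor conditional covariances, nor third moments.
The reason is that the weights make the conditional law of $O$ almost an \emph{affine} function of each $x_b$.
Random weights for dependent data are familiar from the wild bootstrap \cite{Sh}. Completing a covariance by independent noise appears in \cite{Bo,DR}, and nearly positive signed kernels are used for reductions in \cite{LBP}.

\section{Simulation of independent observations}\label{s4}
\begin{thm}\label{subexp}
Assume \textbf{(A2)} and $\mathcal H\subset\mathcal C^s(A)$ for some $s,A>0$. There exists $c>0$ such that $\Delta(n,m)\le1/n$ for all large $n$ and all $m\le cn/(\log n)^{1/\gamma}$.
\end{thm}

\begin{thm}\label{poly}
Assume \textbf{(A3)} and $\mathcal H\subset\mathcal C^s(A)$, with $s>d/2$ in the Gaussian and logistic models and $s>d$ in the Laplace model. Then $\Delta(n,\lfloor n^{\rho-\varepsilon}\rfloor)\to0$ for all $\varepsilon\in(0,\rho)$.
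\end{thm}

The next statement follows at once from the definition of total variation.

\begin{Corol}\label{transfer}
Let $\mathsf K$ and $m$ be the kernel and the sample size of Theorem \ref{subexp} or \ref{poly}. Let $\widehat h$ be any algorithm, possibly randomized, and let $\mathcal L$ be any loss with values in $[0,1]$. Then
\[ \big|\E\,\mathcal L\big(h,\widehat h(\mathsf K(D_n))\big)-\E_{P_h^{\otimes m}}\mathcal L(h,\widehat h)\big| \]
is at most $1/n$ in the first case and tends to $0$ in the second, uniformly in $\widehat h$, $\mathcal L$, $h$ and the process.
\end{Corol}

\begin{example}[Sparse ReLU networks]
In the Gaussian model on $\mathcal G$, the least squares network of \cite{SH20} has squared $L_2$ risk of order at most $\phi_m(\log m)^3$ from $m$ i.i.d. observations, where $\phi_m$ is the minimax rate.
Under \textbf{(A2)}, training it on $\mathsf K(D_n)$ gives the bound $\phi_n(\log n)^{3+1/\gamma}$ for every $\gamma>0$. For $\gamma<1$, the bound in \cite{KW} involves $\phi_{n^{(\alpha)}}$.
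\end{example}

\section{Minimax optimality}\label{s5}
Both theorems of this section remain true if the supremum in (\ref{def}) is restricted to processes with $\beta(k)\le\bar\alpha_k$.
The first obstruction is that observations may be repeated inside a small region.

\begin{thm}\label{low1}\hfill
\begin{enumerate}
\item Assume \textbf{(A2)}, and $\mathcal H=\mathcal C^s(A)$ or $\mathcal H=\mathcal G$. There exists $C>0$ such that $\Delta(n,m)\ge1/3$ for all large $n$ and all $m\ge Cn/(\log n)^{1/\gamma}$.
\item Assume \textbf{(A3)} and $\mathcal H=\mathcal C^s(A)$. Then $\liminf_n\Delta(n,\lceil n^{\rho_1+\varepsilon}\rceil)\ge1/2$ for all $\varepsilon>0$.
\end{enumerate}
\end{thm}

The second obstruction involves many regions at once.
A simulator must transmit fine details of $h$ that are too weak to be estimated.
It then also transmits the weak distortions left by long runs of repeated values that did not occur in the sample.

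\begin{thm}\label{low2}
Assume \textbf{(A3)}, $\mathcal H=\mathcal C^s(A)$, $s>d/2$ and $\rho_2<\rho_1$. In the Gaussian and logistic models, $\Delta(n,\lceil n^{\rho_2+\varepsilon}\rceil)\to1$ for all $\varepsilon>0$.
\end{thm}

From now on, set $a=d/s$. Then
\begin{equation}\label{inv}
\frac1{\rho_1}=1+\frac{a}{r(2+a)},\qquad \frac1{\rho_2}=1+\frac{2a-(r-1)(2-a)}{2(2r+1)} .
\end{equation}
If $a\le1$, the last fraction is at most $a(3-r)/(4r+2)\le a/(3r)$, so that $\rho=\rho_1$.
In particular, the Laplace model with $s>d$ only needs Theorem \ref{low1}. We obtain the main result.

\begin{Corol}\label{main}
Under \textbf{(A2)}, $n^{\rm eff}\asymp n/(\log n)^{1/\gamma}$ on $\mathcal C^s(A)$ and on $\mathcal G$.
Under the assumptions of Theorem \ref{poly} with $\mathcal H=\mathcal C^s(A)$,
\[ \lim_{n\to\infty}\frac{\log n^{\rm eff}}{\log n}=\rho_1\wedge\rho_2 . \]
\end{Corol}

\begin{example}
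Let $r=2$, so that subsampling an absolutely regular process gives the exponent $2/3$.
For $s=d$, the optimal exponent is $\rho_1=6/7$.
For $s=2$ and $d=3$, it is $\rho_2=4/5$, while $\rho_1=14/17$.
\end{example}

The number $n^{\rm eff}$ serves all decision problems simultaneously. For one given loss, a dedicated estimator may have a better rate than Corollary \ref{transfer} provides.

\section{Proofs of the main results}\label{s6}
We begin with three lemmas. The first is a form of the covariance inequality of \cite{DP}.

\begin{lem}\label{cov}
Let $\zeta$ and $\xi$ take values in the unit ball of a Euclidean space, and be measurable for $\mathcal A$ and $\mathcal B$ respectively. Then
\[ |\E\langle\zeta,\xi-\E\xi\rangle|\le8\alpha(\mathcal A,\mathcal B),\qquad \E\big\|\E[\xi|\mathcal A]-\E\xi\big\|\le8\alpha(\mathcal A,\mathcal B). \]
\end{lem}
\begin{proof}
In dimension one, the first bound holds with the constant $4$.
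Grothendieck's inequality \cite{Pi} states that if $|\sum a_{ij}u_iv_j|\le1$ for all reals $u_i,v_j\in[-1,1]$, then $|\sum a_{ij}\langle u_i,v_j\rangle|\le2$ for all vectors in the unit ball.
Apply it to $a_{ij}=P(E_i\cap E_j')-P(E_i)P(E'_j)$ for finite partitions, and approximate $\zeta,\xi$ by simple variables.
For the second bound, let $\zeta$ be the direction of $\E[\xi|\mathcal A]-\E\xi$.
\end{proof}

\begin{lem}\label{mat}\hfill
\begin{enumerate}
\item Let $\Gamma$ be a positive semidefinite $p\times p$ matrix with $u^T\Gamma u\le A_1\|u\|^2+A_2\|u\|_\infty^2$ for all $u$. One can delete at most $C(A_2/A_1)\log(2p)$ coordinates so that the remaining principal submatrix has norm at most $2A_1$.
\item Let $y_1,\dots,y_B\in\R^p$ be identically distributed, with $\|y_b\|\le\sigma$. Assume that the strong mixing coefficient between $y_b$ and $(y_i)_{i<b}$ is at most $\alpha_0$. Then
\[ \E\Big\|\sum_by_by_b^T\Big\|\le\sigma^2\log p+2B\|\E y_1y_1^T\|+16B\alpha_0\sigma^2 . \]
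\end{enumerate}
\end{lem}
\begin{proof}
1. By semidefinite duality,
\[ \min\Big\{\sum_i\lambda_i:\ \lambda_i\ge0,\ \Gamma-A_1I\preceq\mathrm{diag}(\lambda)\Big\}
=\max\big\{\mathrm{tr}((\Gamma-A_1I)W):\ W\succeq0,\ W_{ii}\le1\big\}. \]
Taking $u\sim N(0,W)$ bounds the right side by $A_2\E\|u\|_\infty^2\le CA_2\log(2p)$. Delete the coordinates with $\lambda_i>A_1$.

2. We follow \cite{AW}. By scaling, assume $\sigma=1$. Let $E_b=\exp(\sum_{i\le b}y_iy_i^T)$ and $W_b=E_b/\mathrm{tr}E_b$.
The Golden--Thompson inequality $\mathrm{tr}\,e^{U+V}\le\mathrm{tr}(e^Ue^V)$ and the bound $e^{yy^T}\preceq I+2yy^T$ give
\[ \log\mathrm{tr}E_b-\log\mathrm{tr}E_{b-1}\le2\,\mathrm{tr}(W_{b-1}y_by_b^T). \]
Both $W_{b-1}$ and $y_by_b^T$ have Hilbert--Schmidt norm at most $1$. By Lemma \ref{cov}, the right side has mean at most $2\|\E y_1y_1^T\|+16\alpha_0$. Sum over $b$.
\end{proof}

The third lemma bounds the norm of a long block by discarding very few of its terms.

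\begin{lem}\label{trim}
Assume \textbf{(A3)} and fix $\eta>0$. Let $\xi_t=\xi(Z_t)$ be vectors with $\|\xi_t\|\le1$. Let $k,\ell\le n$ be integers with $k\le n^{-\eta}\ell^2$ and $k\|\E\xi_1\|\le n^{-\eta}\ell$.
There is a rule, which does not depend on the law of the process, that selects $\mathcal D\subset\{1,\dots,k\}$ from $\xi_1,\dots,\xi_k$ so that
\[ \Big\|\sum_{t\le k,\,t\notin\mathcal D}\xi_t\Big\|\le n^\eta\ell,\qquad \E|\mathcal D|\lesssim k\ell^{-r},\qquad \E|\mathcal D|^2\lesssim k\ell^{1-r}. \]
\end{lem}
\begin{proof}
Let $R=\lceil3r/\eta\rceil$, and fix an integer $L\ge2$ with $2R\le L^{\eta/2}$.
Generation $i$ is the partition of $\{1,\dots,k\}$ into consecutive intervals of length $T_i=\ell L^i$, the last of which may be shorter. We stop at the first $i$ with $T_i\ge k$.

Nothing is discarded in generation $0$.
Once generation $i$ has been treated, call one of its intervals \emph{large} if the sum over its remaining indices has norm greater than $\ell/L$.
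Then discard each interval of generation $i+1$ that has at least $2R$ large children.
Decisions about an interval only involve the observations inside it.
By induction, the remaining sums of generation $i$ have norm at most $(2R)^i\ell$. Since $i\le1+\log_Ln$, the first bound follows.

We show by induction that an interval of generation $i+1$ is discarded with probability at most $(2+4L\bar\alpha)T_i^{-r}$.
If this holds for the earlier generations, they discard $O(k\ell^{-r})$ indices on average.
By Lemma \ref{cov} and the summability of the mixing coefficients, a remaining sum of generation $i$ has expected norm
\[ \lesssim\sqrt k+k\|\E\xi_1\|+k\ell^{-r}\lesssim n^{-\eta/2}\ell . \]
So each child is large with probability at most $n^{-\eta/3}/L$.
Let $P_q$ be the probability that at least $q$ children of a given parity are large.
Splitting according to the position of the $q$-th one gives $P_q\le n^{-\eta/3}P_{q-1}+L\alpha(T_i)$.
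Hence $P_R\le n^{-r}+2L\bar\alpha T_i^{-r}$. Adding the two parities completes the induction and proves the second bound.

The number of intervals discarded in generation $i+1$ has mean $\lesssim kT_i^{-1-r}\le1$.
Its variance is also $\lesssim kT_i^{-1-r}$: bound the covariances of equal or adjacent indicators by their means, and the others by the mixing coefficients. Therefore
\[ (\E|\mathcal D|^2)^{1/2}\lesssim\sum_iT_{i+1}(kT_i^{-1-r})^{1/2}\lesssim(k\ell^{1-r})^{1/2}. \qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{gauss}}
Set
\[ O_b=\widehat\vartheta+\sum_{i\le b}w_ix_i+(B-b)\mu+(I_p-\tau\Sigma_b)^{1/2}G , \]
so that $O_0\sim N(\vartheta,I_p)$ and $O_B=O$.
Fix a measurable $f:\R^p\to[0,1]$, and let $F_b(z)=\E[f(O_{b-1}-\mu+z)|\F_{b-1}]$.
The Gaussian part has covariance at least $I_p/2$. Differentiating its density shows that $F_b$ is smooth, with $\|\nabla F_b\|\le1$ and $\|\nabla^2F_b\|\le2$. Hence
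\begin{equation}\label{g1}
\big|\E[f(O_{b-1})|\F_{b-1}]-F_b(0)-\langle\mu,\nabla F_b(0)\rangle\big|\le\|\mu\|^2 .
\end{equation}
Let $\widetilde F_b(z)=\E[f(O_b-w_bx_b+z)|\F_b]$, and let $\E_w$ denote integration over $w\sim N(0,\tau)$.
Since $I_p-\tau\Sigma_b+\tau x_bx_b^T=I_p-\tau\Sigma_{b-1}$, we have $F_b(z)=\E_w\widetilde F_b(z+wx_b)$.
Gaussian integration by parts gives the exact identity
\[ \E_w\big[(1+w/\tau)\widetilde F_b(wx_b)\big]=F_b(0)+\langle x_b,\nabla F_b(0)\rangle . \]
If $w/\tau$ is replaced by $[w/\tau]_1$, the left side becomes $\E[f(O_b)|\F_b]$. Thus
\begin{equation}\label{g2}
\big|\E[f(O_b)|\F_b]-F_b(0)-\langle x_b,\nabla F_b(0)\rangle\big|\le\E_w(|w|/\tau-1)_+\le e^{-\tau/2}.
\end{equation}
Let $b^*$ be the largest $b\in\{0,\dots,B\}$ such that the first $b$ terms of $\Upsilon$ have sum at most $\epsilon$. Then $\{b\le b^*\}\in\F_{b-1}$.
Since $F_b$ is $\F_{b-1}$-measurable, (\ref{g1}) and (\ref{g2}) give
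\[ |\E f(O_{b^*})-\E f(O_0)|=\Big|\sum_b\E\big[\mathbf 1_{\{b\le b^*\}}(f(O_b)-f(O_{b-1}))\big]\Big|\le\epsilon+Be^{-\tau/2}. \]
Finally, $O_{b^*}=O$ when $\Upsilon\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{subexp}}
This is the discretization argument of \cite{Br}.
Cut $[0,1]^d\times[-n,n]$ into cubes of side $n^{-C}$, and add one cell for $|y|>n$. In the logistic model, cut only the inputs and keep the label.
The number $K$ of cells is at most a power of $n$.
Replace a point by a uniform point of its cell, or by a fixed point if it lies in the additional cell. For $C$ large, this changes each $P_h$ by at most $n^{-3}$ in total variation, because $h$ is bounded and H\"older.

Apply this replacement to $Z_k,Z_{2k},\dots,Z_{mk}$.
Use Lemma \ref{cov} for the vector of cell indicators, and then the Cauchy--Schwarz inequality. Given the earlier cells, the law of the cell of $Z_{ik}$ is at expected distance at most $4\sqrt K\alpha(k)$ from its marginal law.
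The total error is at most $4m\sqrt K\alpha(k)+mn^{-3}$. It is below $1/n$ for $k=\lceil C'(\log n)^{1/\gamma}\rceil$ with $C'$ large. \qed

\subsection{Proof of Theorem \ref{poly}}
Let $m=\lfloor n^{\rho-\varepsilon}\rfloor$. Since $\varepsilon$ is arbitrary, it suffices to simulate $m'=\lfloor m/(\log m)^3\rfloor$ observations.
Let $H(x)=\E[Y|X=x]$. It equals $h$ or $\tanh(h/2)$, so it lies in a fixed H\"older ball of order $s$.
Steps 1 to 5 produce a Gaussian observation of the coefficients of $H$, and Step 6 turns it into a sample.

\medskip\noindent\textbf{Step 1: Basis and tuning parameters.}
Replace $Y_t$ by $[Y_t]_{(\log n)^2}$. This changes $H$ by at most $n^{-10}$ uniformly, which affects none of the estimates below.

For $0\le j\le J$, let $\mathcal Q_j$ be the dyadic partition of $[0,1]^d$ into $K_j=2^{jd}K_0$ cubes, where $K_0\asymp m^{a/(2+a)}$ and $K_J\asymp m^{a/2}$.
Set $\delta_j=K_j^{-1/a}$, so that $m\delta_0^2\asymp K_0$ and $m\delta_J^2\asymp1$.
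Let $V_j$ be the space of piecewise polynomials of degree at most $\lfloor s\rfloor$ on $\mathcal Q_j$.
We call $V_0$ \emph{level} $*$. For $0\le j<J$, \emph{level} $j$ is the orthogonal complement of $V_j$ in $V_{j+1}$.

Level $j$ has an orthonormal basis in which each function is supported by one cube of $\mathcal Q_j$, with a bounded number of functions per cube. The same holds for level $*$, with $\mathcal Q_0$.
Write $\varphi_j(x)$ for the vector of basis functions and $\theta_j=\E[Y\varphi_j(X)]$, and similarly $\varphi_*$ and $\theta_*$.
By scaling and Taylor's formula,
\begin{equation}\label{basis}
\|\varphi_*(x)\|_1\lesssim\sqrt{K_0},\qquad\|\varphi_j(x)\|_1\lesssim\sqrt{K_j},\qquad\|\theta_j\|_\infty\lesssim\delta_j/\sqrt{K_j},\qquad\|\theta_j\|\lesssim\delta_j .
\end{equation}
For a small $\eta>0$, set
\[ k=\big\lceil n^{\frac{1+\eta}{1+r}}\big\rceil,\quad \ell_j=\Big\lceil\frac{n^{1-2\eta}}{\sqrt{mK_j}}\Big\rceil,\quad M_j=n^\eta(m\delta_j^2)^{1/r},\quad c_j=n^\eta\Big(\delta_j\vee\sqrt{M_jK_j/n}\Big). \]
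We claim that, if $\eta$ is small enough, then for all $j$
\begin{equation}\label{par}
\max\Big\{\delta_0,\ \frac k{\sqrt n},\ \frac{mM_j}n,\ \frac{M_j}{\ell_j},\ mc_j\ell_j^{-r},\ \frac k{\ell_j^2},\ \frac k{\ell_0}\Big\}\le n^{-\eta}.
\end{equation}
It suffices to bound each term by a negative power of $n$ when $\eta=0$.
\begin{itemize}
\item This is clear for the first two terms. For the next two, use $mM_j\lesssim m^{1/\rho_1}\le n^{1-\varepsilon}$ and $\ell_j\gtrsim n/m$.
\item The fifth term is, up to constants, the maximum of two monomials in $K_j$. So only $j=0$ and $j=J$ need to be checked. For $j=0$, we have $c_0\asymp\delta_0$ and $\ell_0\asymp n/(m\delta_0)\ge M_0/\delta_0$, whence $mc_0\ell_0^{-r}\lesssim\delta_0^{r-1}$. For $j=J$, one monomial is
\begin{equation}\label{second}
m\sqrt{K_J/n}\,\ell_J^{-r}\asymp\big(m^{1/\rho_2}/n\big)^{r+1/2}.
\end{equation}
The other is $\sqrt m\,\ell_J^{-r}$. Since $n\ge m^{1/\rho_1}$, we have $\ell_J^r\gtrsim m^{r(2-a)/4+a/(2+a)}$, and this exponent exceeds $1/2$ because $r>1$ and $a<2$.
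\item These bounds give $\ell_J^{2(1+r)}\gtrsim mn$ and $\ell_0^{1+r}\gtrsim n\delta_0^{1-r}$, which settles the last two terms.
\end{itemize}
Note also that $(n/k)\bar\alpha_k\lesssim n^{-\eta}$.

\medskip\noindent\textbf{Step 2: Trimming the blocks.}
A \emph{block} is a set of $k$ consecutive times.
In every block used below and for each level $j$, apply Lemma \ref{trim} with $\ell=\ell_j$ to $\xi=Y\varphi_j(X)/(C\sqrt{K_j}(\log n)^2)$.
Its assumptions follow from (\ref{basis}), (\ref{par}) and $\ell_0\lesssim\ell_j\sqrt{K_j}$.
Write $\sum^{(j)}$ for the sum over the retained times of a block. At level $*$, all times are retained.

Let $g$ be a bounded function. Bound the covariances of $g(Z_t)$ by $\E g^2$ at lags up to $M_j$, and by $4\bar\alpha_i\|g\|_\infty^2$ at larger lags $i$.
Together with the bound on $\E|\mathcal D|^2$ and $M_j\le\ell_j$, this gives
\begin{equation}\label{var}
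\E\Big({\sum}^{(j)}g(Z_t)-k\E g\Big)^2\lesssim k\big(M_j\E g^2+M_j^{1-r}\|g\|_\infty^2\big).
\end{equation}
The same bound holds for the untrimmed sum.

For $Q\in\mathcal Q_j$, define
\[ v(Q)=\frac{K_j}k{\sum}^{(j)}\mathbf 1_Q(X_t)-1\ge-1,\qquad \pi_Q=-\E v(Q)\ge0 . \]
Thus $\pi_Q$ is the proportion of the mass of $Q$ that is lost by trimming. By Lemma \ref{trim},
\begin{equation}\label{mass}
K_j^{-1}\sum_{Q\in\mathcal Q_j}\pi_Q\lesssim\ell_j^{-r}.
\end{equation}

\medskip\noindent\textbf{Step 3: Removing the cubes that lose too much mass.}
In the first half of the sample, form $R'=\lceil r\log n\rceil$ groups of $B'\asymp n/(k\log n)$ blocks.
The blocks are separated by gaps of length $k$, and the groups by gaps of order $n/\log n$.

Fix $j$ and $Q\in\mathcal Q_j$. Let $\lambda=1/(B'c_j)$, which is at most $1/2$ by (\ref{par}).
In each group, compute $S=\sum_b\zeta_b$, where $v_b$ is the value of $v(Q)$ in block $b$ and
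\[ \zeta_b=-\frac{\lambda v_b}{1+\lambda v_b}=-\lambda v_b+\frac{\lambda^2v_b^2}{1+\lambda v_b}\in[-1,1]. \]
We \emph{remove} $Q$, that is, all coordinates of level $j$ supported by $Q$, if $S>4$ in every group.

The last fraction lies between $\zeta_b^2/2$ and $2\lambda^2v_b^2$. So $\Theta=\E S$ satisfies
\[ \frac{\pi_Q}{c_j}+\frac{B'}2\E\zeta_1^2\le\Theta\le\frac{\pi_Q}{c_j}+\frac{2\E v_1^2}{B'c_j^2},
\qquad \mathrm{Var}\,S\le B'\E\zeta_1^2+CB'k^{-r}\le2\Theta+1 . \]
If $\Theta\ge8$, Chebyshev's inequality gives $P(S\le4)\le9/\Theta$. Hence, in all cases,
\begin{equation}\label{keep}
\pi_Q\,P(Q\text{ is not removed})\le9R'c_j .
\end{equation}
If $\Theta\le1$, then $P(S>4)\le1/3$. In this case $Q$ is removed with probability at most $3^{-R'}+CR'(n/\log n)^{-r}\lessapprox M_j^{-r}$.

It remains to count the cubes with $\Theta>1$.
By (\ref{mass}), at most $CK_j\ell_j^{-r}/c_j$ cubes have $\pi_Q>c_j/2$.
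Next, apply (\ref{var}) to $g=\sqrt{K_j}\sum_Qu_Q\mathbf 1_Q$, and use the first item of Lemma \ref{mat}.
Except for $\lessapprox K_jM_j^{-r}$ cubes, we get $\E v_1^2\lesssim K_jM_j/k=o(B'c_j^2)$. Altogether,
\begin{equation}\label{remov}
\E[\text{number of removed coordinates of level }j]\lessapprox K_j\big(\ell_j^{-r}/c_j+M_j^{-r}\big).
\end{equation}
Finally, let $\widehat\theta_*$ be the average of $Y_t\varphi_*(X_t)$ over the first half of the sample.
Lemma \ref{cov} gives $\E\|\widehat\theta_*-\theta_*\|^2\lessapprox K_0/n\lesssim\delta_0^2$.

\medskip\noindent\textbf{Step 4: Controlling the realized covariance.}
In the second half of the sample, take $B=\lfloor n/(4k)\rfloor$ blocks, each preceded by a gap of length $k$. From block $b$, compute
\[ y_{j,b}=\frac{\sqrt m}{Bk}{\sum}^{(j)}Y_t\varphi_j(X_t),\qquad y_{*,b}=\frac{\sqrt m}{Bk}\sum\big(Y_t\varphi_*(X_t)-\widehat\theta_*\big). \]
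All these vectors have norm $\lessapprox n^{-\eta}$. This follows from Lemma \ref{trim} at level $j$, and from $k\le\ell_0$ at level $*$.

Let $\vartheta=\sqrt m(\theta_*,\theta_0,\dots,\theta_{J-1})$, $\widehat\vartheta=\sqrt m(\widehat\theta_*,0,\dots,0)$ and $\mu=(\vartheta-\widehat\vartheta)/B$. Then
\begin{equation}\label{mu}
B\,\E\|\mu\|^2\lessapprox m\delta_0^2k/n\le m\delta_0^2\ell_0/n\lesssim\delta_0\le n^{-\eta}.
\end{equation}
Apply (\ref{var}) to $g=Y\langle u,\varphi_j(X)\rangle$. This gives
\[ B\,\E\langle u,y_{j,1}-\mu_j\rangle^2\lessapprox\frac{mM_j}n\big(\|u\|^2+K_jM_j^{-r}\|u\|_\infty^2\big). \]
By Lemma \ref{mat}, (\ref{par}) and (\ref{mu}), there is a deterministic set $\mathcal B_j$ of \emph{bad} coordinates, with $|\mathcal B_j|\lessapprox K_jM_j^{-r}$, outside which $B\,\E y_{j,1}y_{j,1}^T$ has norm $\lessapprox n^{-\eta}$.
At level $*$, the vector $y_{*,b}-\mu_*$ is a function of block $b$, and $K_0M_0^{-r}\le1$. So the same conclusion holds for this vector, with $\mathcal B_*=\emptyset$.

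Set $\kappa=n^{-\eta/2}$. Let $\Omega_0$ be the event that, at every level, the restriction of $\sum_by_{j,b}y_{j,b}^T$ to the coordinates that are not bad has norm at most $\kappa$.
The second item of Lemma \ref{mat}, (\ref{mu}) and Markov's inequality give $P(\Omega_0)\to1$.

The sets $\mathcal B_j$ are unknown. We deal with them by a sequential version of the spectral filter of \cite{DKK}, run separately at each level.
Start with the coordinates that were not removed in Step 3.
Before reading block $b$, restrict $\sum_{i<b}y_{j,i}y_{j,i}^T$ to the surviving coordinates.
As long as this matrix has norm greater than $2\kappa$, take a unit leading eigenvector $u$ and delete one coordinate for good, choosing coordinate $l$ with probability $u_l^2$.
Let $\Pi_{j,b}$ be the projection on the coordinates that survive. Set $x_{j,b}=\Pi_{j,b}y_{j,b}$, and let $x_b$ collect all levels.

\emph{The filter deletes few coordinates.}
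Write the restricted matrix as $UU^T$. Then $u=Uv/\|U\|$ for a unit vector $v$.
On $\Omega_0$, the rows of $U$ that are not bad form a matrix of norm at most $\sqrt\kappa$. So they carry at most half of the mass $\sum_lu_l^2$.
Given the data, each deletion therefore hits a new bad coordinate with conditional probability at least $1/2$. Thus
\begin{equation}\label{del}
\E\big[\mathbf 1_{\Omega_0}\times\text{number of deletions at level }j\big]\le2|\mathcal B_j|\lessapprox K_jM_j^{-r},
\end{equation}
and on $\Omega_0$ nothing is deleted at level $*$.

\emph{The filter enforces the covariance constraint.}
Coordinate $l$ is used exactly at the blocks $b<t_l$, for some $t_l\le B+1$.
Split the entries $(l,b)$, $b<t_l$, of the matrix $(x_{j,1},\dots,x_{j,B})$ according to the leading binary digit in which $b$ and $t_l$ differ.
For each digit we obtain rectangles with disjoint rows and disjoint columns.
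In a rectangle with last column $b$, all rows survive at block $b$. So the rectangle is a submatrix of $\Pi_{j,b}(y_{j,1},\dots,y_{j,b})$, whose squared norm is at most $2\kappa+\|y_{j,b}\|^2\le3\kappa$.
Summing over digits and levels gives the deterministic bound $\|\sum_bx_bx_b^T\|\lessapprox\kappa$.

\medskip\noindent\textbf{Step 5: Gaussian randomization.}
Let $\F_b$ be generated by the first half of the sample, the blocks $1,\dots,b$, and the independent random numbers used by the filter.
Then $\Pi_{j,b}$ is $\F_{b-1}$-measurable, and the strong mixing coefficient between $\F_{b-1}$ and block $b$ is at most $\bar\alpha_k$.
By Step 4, Theorem \ref{gauss} applies with $\tau=4\log n$. We show that $\Upsilon\to0$ in probability.

Let $e_b$ collect the vectors $\E[y_{j,b}|\F_{b-1}]-\E y_{j,b}$ and $\E[y_{*,b}-\mu_*|\F_{b-1}]$. The projections $\Pi_{j,b}$ decrease with $b$, so on $\Omega_0$
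\begin{equation}\label{ups}
\Upsilon\le\sum_b\|e_b\|+B\|\mu\|^2+\sum_{j<J}\big\|\Pi_{j,1}(B\,\E y_{j,1}-\sqrt m\theta_j)\big\|+\sum_{j<J}\sqrt m\,\|(I-\Pi_{j,B})\theta_j\| .
\end{equation}
By Lemma \ref{cov}, the first term has mean $\lessapprox B\bar\alpha_k\lesssim n^{-\eta}$. The second is controlled by (\ref{mu}).

A coordinate of $B\,\E y_{j,1}-\sqrt m\theta_j$ attached to $Q$ comes from the discarded points of $Q$. It is therefore $\lessapprox\sqrt{m/K_j}\,\pi_Q$ in absolute value.
By (\ref{keep}), (\ref{mass}) and (\ref{par}),
\[ \E\big\|\Pi_{j,1}(B\,\E y_{j,1}-\sqrt m\theta_j)\big\|^2\lessapprox\frac m{K_j}\sum_Q\pi_Qc_j\lesssim mc_j\ell_j^{-r}\le n^{-\eta}. \]
By (\ref{basis}), (\ref{remov}), (\ref{del}) and $\delta_j\le c_j$,
\[ m\,\E\big[\mathbf 1_{\Omega_0}\|(I-\Pi_{j,B})\theta_j\|^2\big]\lessapprox m\delta_j^2\big(\ell_j^{-r}/c_j+M_j^{-r}\big)\le mc_j\ell_j^{-r}+n^{-r\eta}\le2n^{-\eta}. \]
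Since $J\lesssim\log n$, (\ref{ups}) shows that $\Upsilon\to0$ in probability.
Hence the law of the vector $O$ in (\ref{O}) is at distance $o(1)$ from $N(\vartheta,I)$, uniformly in $h$ and in the process.

\medskip\noindent\textbf{Step 6: Generating the independent sample.}
We may now assume that $O\sim N(\vartheta,I)$, with $\vartheta/\sqrt m$ the coefficients of the projection $H_J$ of $H$ on $V_J$. Note that $\|H_J-H\|_\infty\lesssim m^{-1/2}$.

Let $q=\lceil2m'/K_J\rceil$, and let $G_1,\dots,G_q$ be independent standard Gaussian vectors with average $\bar G$. The vectors
\[ O/\sqrt m+\sqrt{q/m}\,(G_i-\bar G),\qquad i=1,\dots,q, \]
are i.i.d. $N(\vartheta/\sqrt m,(q/m)I)$. Seen as elements of $V_J$, each has independent restrictions to the cubes of $\mathcal Q_J$.

Draw i.i.d. uniform points $X_1',\dots,X'_{m'}$.
Since $a<2$, the ratio $m'/K_J$ exceeds a positive power of $n$. By the Chernoff bound, with probability tending to one, no cube contains more than $q$ of these points.
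At the $i$-th point of each cube, evaluate the $i$-th random function.
Given the points, this yields independent normal variables $U_l$, with means $H_J(X_l')$ and known variances $\lesssim K_Jq/m\lesssim(\log m)^{-3}$.
\begin{itemize}
\item \emph{Gaussian model.} Add independent noise to $U_l$ so that its variance equals $1$.
\item \emph{Logistic model.} Draw a sign with conditional mean $[U_l]_1$. Since $|H_J|$ is bounded away from $1$, the clipping changes the mean by less than any power of $1/n$.
\end{itemize}
In both cases, replacing $H_J$ by $H$ costs a squared Hellinger distance $\lesssim m'/m\to0$.

In the \emph{Laplace model}, first split $O$ in the same way into two independent copies. Use the second to form the $U_l$.
The projection of the first on $V_0$ gives an estimator $\widetilde h$ with $\|\widetilde h-h\|_\infty\lessapprox\delta_0$, with probability tending to one.
Output $\widetilde h(X_l')+S_lE_l$, where $E_l$ is standard exponential and $S_l$ is a sign with conditional mean $[U_l-\widetilde h(X_l')]_1$.
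Up to the negligible effect of clipping, $S_lE_l$ has density $\frac12e^{-|y|}(1+u\,\mathrm{sign}\,y)$, where $u=(H_J-\widetilde h)(X_l')$.
The ratio of this density to $\frac12e^{-|y-u|}$ is $1+O(|u|)$ between $0$ and $u$, and $1+O(u^2)$ elsewhere. So their squared Hellinger distance is $O(|u|^3)$.
The total is $\lessapprox m\delta_0^3$, which tends to zero when $s>d$. We then replace $H_J$ by $h$ as before. \qed

\subsection{Proof of Theorem \ref{low1}}
Let $h_1\in\mathcal H$ be bounded by $1$ and vanish outside a set $Q$ of volume $v\le1/2$.
Let $\ell$ be an integer with $2v\le\bar\alpha_\ell$. Define $q$ by $1-(1-q)^\ell=v$, so that $q\le2v/\ell$.

For $h\in\{0,h_1\}$, take independent variables $\epsilon_t\sim\mathrm{Bernoulli}(q)$, $R_t\sim P_h(\cdot|X\in Q)$ and $W_t\sim P_h(\cdot|X\notin Q)$.
Set $Z_t=R_i$, where $i$ is the last index in $(t-\ell,t]$ with $\epsilon_i=1$. If there is no such index, set $Z_t=W_t$.
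This process is stationary with marginal $P_h$, and $\beta(k)=0$ for $k\ge\ell$.
Resampling the variables of index at most $0$ changes $(Z_t)_{t\ge1}$ with probability at most $2v$. So $\beta(k)\le\bar\alpha_k$ for all $k\ge1$.

The sample $D_n$ is a function of fewer than $n+\ell$ i.i.d. triples $(\epsilon_t,\epsilon_tR_t,W_t)$.
In the three models, the squared Hellinger distance between $\nu_0$ and $\nu_u$ is of order $u^2$ for $|u|\le1$.
Hence the two laws of $D_n$ are at squared Hellinger distance $\lesssim(n+\ell)q\|h_1\|_2^2/v$.
A kernel cannot increase total variation, so
\begin{equation}\label{two}
2\Delta(n,m)\ge1-\exp(-cm\|h_1\|_2^2)-C\sqrt{n/\ell+1}\,\|h_1\|_2 .
\end{equation}
Let $\psi\ne0$ be a smooth function with values in $[0,1]$ and support inside the open unit cube.
For $\mathcal C^s(A)$, take $h_1(x)=cv^{1/a}\psi(x/v^{1/d})$, so that $\|h_1\|_2^2\asymp v^{1+2/a}$.
For $\mathcal G$, take $h_1(x)=cv^{\beta_0}\psi(x_1/v)$ with a univariate $\psi$. The layers after the first simply read their first coordinate.

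1. Let $m=\lceil C_1n/(\log n)^{1/\gamma}\rceil$, and choose $v$ so that the exponential in (\ref{two}) equals $1/6$.
Then $\log(1/v)\asymp\log n$, so we may take $\ell\asymp(\log n)^{1/\gamma}$. The last term of (\ref{two}) is at most $1/6$ if $C_1$ is large.

2. Choose $v^{1+2/a}=n^{-\rho_1-\varepsilon/2}$ and $\ell\asymp v^{-1/r}$.
Since $\rho_1=(1+2/a)/(1+2/a+1/r)$, the right side of (\ref{two}) tends to $1$. \qed

\subsection{Proof of Theorem \ref{low2}}
\textbf{Step 1: Parameters.}
We may take $\varepsilon$ so small that $m=\lceil n^{\rho_2+\varepsilon}\rceil\le n$.
For a small $\eta>0$, cut $[0,1]^d$ into $K\asymp m^{a/2}n^{-\eta}$ equal cubes. With $c$ small, set
\[ \delta=cK^{-1/a},\quad \sigma=\delta\sqrt{\frac mK},\quad N=\frac{2n}K,\quad \ell=\frac{n^{1+\eta}}{\sqrt{mK}},\quad u=\frac{n^{-\eta}}{\sqrt N},\quad p=\frac{n^\eta}{mu^2}. \]
If $\eta$ is small enough, then
\begin{equation}\label{par2}
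pu\ell^r\le n^{-\eta},\qquad N^{3/2}\delta^3\le n^{-\eta}\sigma,\qquad p\le\tfrac12,\qquad N\delta^2\le1 .
\end{equation}
To see this, put $\eta=0$. As in (\ref{second}), $pu\ell^r\asymp(n/m^{1/\rho_2})^{r+1/2}$.
Moreover $N^{3/2}\delta^3/\sigma\asymp(n/m)^{3/2}m^{-a/2}$ and $p\asymp N\delta^2\asymp(n/m)m^{-a/2}$.
All of these are negative powers of $n$, because $m^{1/\rho_2}\ge n^{1+\varepsilon}$ and, by (\ref{inv}), $1/\rho_2-1<a/3$.

\medskip\noindent\textbf{Step 2: A family of processes.}
Identify each cube with $[0,1]^d$, and take $\psi$ as above. Let
\[ g_\pm(x,y)=\frac{d\nu_{\pm\delta\psi(x)}}{d\nu_0}(y)-1,\qquad \chi=\Big[\frac{g_+-g_-}{2\delta}\Big]_{\log n}, \]
and let $\chi^+,\chi^-$ be the positive and negative parts of $\chi$.
In the Gaussian model, $g_\pm=e^{\pm\delta\psi y-\delta^2\psi^2/2}-1$. In the logistic model, $g_\pm=\pm y\tanh(\delta\psi/2)$.
In both cases, with norms in $L_2(P_0)$,
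\begin{equation}\label{gs}
\|g_\pm\|_2\lesssim\delta,\qquad\|g_++g_-\|_2\lesssim\delta^2,\qquad\|(g_+-g_-)/2-\delta\chi\|_2\le n^{-10}.
\end{equation}
Let $I=\lceil2/\eta\rceil$. Give the cubes independent \emph{types} $\iota$, drawn from the following law $\Lambda$.
\begin{itemize}
\item The types $+$ and $-$ have probability $(1-p)/2$ each. On such a cube, $h=\pm\delta\psi$, and a measure $\mathsf R$ is set to zero.
\item The types $(e,i)$, with $e\in\{+,-\}$ and $1\le i\le I$, have probability $p/(2I)$ each. On such a cube, $h=0$ and $\mathsf R$ has density $iu\chi^e\le1$ with respect to $P_0$. We set $g_{(e,i)}=-iu\chi^e$.
\end{itemize}
Then $h\in\mathcal C^s(A)$. On a cube of type $\iota$, the measure $P_h-\mathsf R$ has density $1+g_\iota\ge0$ with respect to $P_0$.

Given the types, an \emph{item} is a point $z$ with a label in $\{0,1\}$. Its law is proportional to $(P_h-\mathsf R)(dz)$ on the label $0$ and to $\mathsf R(dz)/\ell$ on the label $1$.
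Define a Markov chain as follows. At each step, toss a coin with success probability $1/\ell$. If the toss succeeds or the current label is $0$, move to a fresh item. Otherwise, stay.
The law equal to $P_h-\mathsf R$ on the label $0$ and to $\mathsf R$ on the label $1$ is invariant. So the stationary sequence of points $(Z_t)$ has marginal $P_h$.

Let $w$ be the total mass of $\mathsf R$.
Two independently started copies of the chain, driven by the same coins and items, merge at once if both labels are $0$. In any case they merge at the first success. Hence
\[ \beta(k)\le2w(1-1/\ell)^k\lesssim w\ell^rk^{-r}. \]
We have $\E w\lesssim pu$. By (\ref{par2}), with probability tending to one over the types, $\beta(k)\le\bar\alpha_k$ for all $k$.

Consider two independent Poisson processes with intensities $2n(P_h-\mathsf R)$ and $2n\mathsf R/\ell$, labelled $0$ and $1$.
Their points, listed in random order, are i.i.d. items. There are at least $n$ of them with probability tending to one.
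Running the chain on these items reproduces $D_n$ up to $w+o(1)$ in total variation, and requires no knowledge of the types.
It therefore suffices to treat kernels applied to the Poisson data. Given these data, the types are independent.

\medskip\noindent\textbf{Step 3: A contrast that the data do not reveal.}
We match moments, in the spirit of \cite{LNS}.
By the Vandermonde formula, there are constants $\lambda_1,\dots,\lambda_I$ with $\sum_i\lambda_ii^q=\mathbf 1_{\{q=1\}}$ for $q=1,\dots,I$.
Define a signed measure $\varsigma$ on the types, and its density $f$, by
\[ \varsigma(\pm)=\pm\tfrac12,\qquad\varsigma(\pm,i)=\pm\lambda_i\delta/u,\qquad f=\varsigma/\Lambda . \]
Then $\E f^2\lesssim1+\delta^2/(pu^2)$, so that
\begin{equation}\label{f2}
\frac{\E f^2}{K\sigma^2}\lesssim\frac1{m\delta^2}+\frac1{mpu^2}\lesssim n^{-\eta}.
\end{equation}
Let $\bar f$ be the conditional mean of $f$ given the Poisson data in one cube. We claim that
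\begin{equation}\label{post}
\E|\bar f|\lesssim n^{-\eta}\sigma .
\end{equation}
The left side is the $L_1$ norm of $\sum_\iota\varsigma(\iota)\mathsf P_\iota$, where $\mathsf P_\iota$ is the law of the data in a cube of type $\iota$.
A point with label $1$ occurs only for the types $(e,i)$, and then with probability $\lesssim Nu/\ell$.
Erasing such points changes the norm by $\lesssim(\delta/u)Nu/\ell=2n^{-\eta}\sigma$.

What remains is a Poisson process with intensity $N(1+g_\iota)P_0$. Let $L_\iota$ be its density with respect to the process with intensity $NP_0$.
Under the latter, $\E L_\iota L_{\iota'}=\exp(N\langle g_\iota,g_{\iota'}\rangle)$, so
\[ \E\Big(\sum_\iota\varsigma(\iota)L_\iota\Big)^2=\sum_{q\ge0}\frac{N^q}{q!}\Big\|\sum_\iota\varsigma(\iota)g_\iota^{\otimes q}\Big\|_2^2 . \]
The term $q=0$ vanishes. For $q=1$, the inner sum is $(g_+-g_-)/2-\delta\chi$, which is negligible by (\ref{gs}).
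For $q\ge2$, we bound the two kinds of types separately.
\begin{itemize}
\item For the types $\pm$, (\ref{gs}) gives $\|g_+^{\otimes2}-g_-^{\otimes2}\|_2\lesssim\delta^3$ and $\|g_\pm^{\otimes q}\|_2\le(C\delta)^q$. They contribute $\lesssim N^3\delta^6\le n^{-2\eta}\sigma^2$.
\item The types $(e,i)$ cancel for $2\le q\le I$. For $q>I$, they contribute $\lesssim(\delta/u)^2(Nu^2)^{I+1}\le N\delta^2n^{-4}\le n^{-2\eta}\sigma^2$.
\end{itemize}
The Cauchy--Schwarz inequality now proves (\ref{post}).

\medskip\noindent\textbf{Step 4: An independent sample reveals the contrast.}
Number the cubes $Q_1,\dots,Q_K$, and let $f_j$ be the value of $f$ at the type of $Q_j$. For a sample $(X_l',Y_l')_{l\le m}$, set
\[ T_j=\sqrt{K/m}\sum_{l\le m}\mathbf 1_{Q_j}(X_l')\,\mathrm{sign}(Y_l'),\qquad \mathcal S=\sum_{j\le K}f_j\,[T_j]_{\log n}. \]
Suppose first that, given the types, the sample has law $P_h^{\otimes m}$.
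The conditional mean of $T_j$ is $\pm\sigma'$ for the types $\pm$, where $\sigma'\asymp\sigma\le1$. It is $0$ for the other types.
So $\sum_jf_jT_j$ has mean $K\sigma'$ and variance $\lesssim K\E f^2$.
Since $m\ge K$, Bernstein's inequality gives $\max_j|T_j|\le\log n$ with probability tending to one.
By (\ref{f2}), $P(\mathcal S\ge K\sigma'/2)\to1$.

Suppose now that the sample is produced from the Poisson data by any kernel.
Given these data and the output, the $f_j$ are independent, with means $\bar f_j$. By (\ref{f2}) and (\ref{post}),
\[ \E|\mathcal S|\le\big(K\E|\bar f|+\sqrt{K\E f^2}\big)\log n=o(K\sigma). \]
Hence $P(\mathcal S\ge K\sigma'/2)\to0$.
The two joint laws of the types and the sample are thus at total variation distance $1-o(1)$, uniformly over kernels. By Step 2, $\Delta(n,m)\to1$. \qed

\end{document}
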